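# Minimax rates of group feature screening based on Gini impurity with many classes and partly labeled data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Deng and Xu gave a sure screening theorem for groups of categorical covariates ranked by Gini purity gain. It requires balanced class and cell probabilities and slowly growing numbers of classes and cells. We remove these conditions and determine the minimax rates. Suppose that $n$ of $m$ i.i.d. observations are labeled, that the class probabilities satisfy $\sum_r p_r^2\le 2/Q$, and that every active group has at most $N$ cells and purity gain at least $\Delta$. Put

$$H=\min\Big\{n\Delta,\frac{n^2\Delta^2}{N}\Big\},\qquad L=H\log\Big(1+Q\min\Big\{1,\frac{m^2\Delta^2}{N\min(N,m)}\Big\}\Big).$$

A split-sample Gini index, which uses neither $\Delta$ nor $Q$, separates active groups from groups independent of the response with an error exponent of order $\min(H,L)$. It can screen $\exp(cL)$ groups when $\min(H,L,n/Q)$ is large compared with one plus the logarithm of the number of active groups. Both orders are minimax optimal for $\Delta\le c\min(1,\sqrt{N/Q})$, which is the whole feasible range up to a constant. In particular, at a fixed gain, both additional classes and unlabeled observations can improve the exponents by powers of $n$.

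**Keywords:** ultrahigh-dimensional; group feature screening; Gini impurity; minimax rate; missing response

**Mathematics Subject Classification:** 62H30, 62C20, 62R07

## 1. Introduction

When covariates far outnumber observations, an analysis usually begins by discarding most of them. Fan and Lv [8] called such a step sure screening if it keeps every relevant covariate with probability tending to one. For a categorical response, Cui et al. [4] screened with conditional distribution functions, Huang et al. [12] with Pearson's statistic, and Ni and Fang [15] with information gain. Zhang [20] recently used categorical distance correlation, assuming finitely many categories per feature. Gao [9] obtained phase transitions for support recovery in chi-square models, and Xia and Tang [19] treated responses missing at random.

For grouped covariates the number of categories becomes a central difficulty, because it is exponential in the size of the group. He and Deng [11] screened groups by joint entropy. Wang, Deng and Xu [18] proposed GP-SIS, which uses the Gini purity gain. Their Theorem 3.1 allows $R=O(n^{\varepsilon})$ classes, $O(n^\kappa)$ cells per group and a signal of order $n^{-\tau}$. It assumes that all class probabilities, including those within cells, are of order $1/R$, and that the cells of a group have comparable probabilities. Its error exponent is of order $n^{1-2\tau-2\varepsilon-2\kappa}$, so it permits a dimension $\exp(n^\alpha)$ when

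$$\alpha<1-2\tau-2\varepsilon-2\kappa. \tag{1.1}$$

That theorem does not bound the number of irrelevant groups retained, and [18] leaves missing data for future work.

The closest minimax results come from distribution testing. Diakonikolas and Kane [6] studied the testing of two distributions on $N$ points at squared Hellinger distance $\Delta$. At constant error probability, they obtained the sample size $\min(N^{3/4}/\Delta,N^{2/3}/\Delta^{4/3})$ up to logarithmic factors. This corresponds to one group, two equally likely classes and complete data. Diakonikolas et al. [5] solved independence testing in total variation at every error probability. Applied to the purity gain, their theorem gives an exponent of order at most $n\Delta^2$, and their bound deteriorates as classes are added. Independence testing in Hellinger distance and mutual information is studied in [21]. Aliakbarpour et al. [1] test independence with the help of a predicted distribution, and Lee et al. [14] use unlabeled data in kernel two-sample testing.

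In this paper we determine how screening by purity gain depends jointly on the numbers of classes, cells, groups, labeled observations and unlabeled observations. To our knowledge, the dependence on the classes and on the unlabeled observations is new even for a single group. Throughout the range treated in [18], condition (1.1) improves to $\alpha<1-\tau$, with no balance assumption and with finite-sample control of false inclusions among groups independent of the response. Beyond that range we obtain a boundary with three pieces, given in Corollary 3.1 together with the conditions under which no procedure can cross it.

Several tools are borrowed. Our cell weights are a form of the flattening of [6]. The lower bound adapts the mixtures of light and heavy cells in [5,6]. Learning a score on one half of the sample and testing it on the other appears in Gerber et al. [10]. Eberhard [7] used the permanent inequality of Carlen, Lieb and Loss [3] to bound permutation statistics, and Polaczyk [16] proved Bennett-type bounds for such statistics.

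Section 2 defines the procedure and Section 3 states its properties and the lower bounds. Section 4 evaluates the rates in examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Group feature screening procedure

Let $Y\in\{1,\dots,R\}$ be the response and let $X=(X_1,\dots,X_G)$ consist of $G$ groups. The group $X_g$ takes values in a known set of $N_g\ge2$ cells, one for each combination of the categories of its coordinates. Dependence within and between groups is arbitrary.

We observe $n$ independent copies of $(X,Y)$ and $m-n\ge0$ further independent copies of $X$. The case $m=n$ is that of [18]. The case $m>n$ describes responses missing completely at random, given the pattern of missingness. We take $n$ even, discarding one label if necessary. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

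### 2.1. Gini impurity and purity gain

Fix a group and suppress $g$ where possible. Let $w_j=P(X_g=j)$, let $\mathbf p=(p_r)_r$ be the law of $Y$, and let $\mathbf p_j=(p_{jr})_r$ be its law given $X_g=j$. Set $\mathbf p_j=\mathbf p$ if $w_j=0$. The Gini impurity of $Y$ is $1-\|\mathbf p\|^2$, and the purity gain is

$$\Delta_g=\sum_jw_j\|\mathbf p_j\|^2-\|\mathbf p\|^2=\sum_jw_j\|\mathbf p_j-\mathbf p\|^2. \tag{2.1}$$

It vanishes exactly when $X_g$ and $Y$ are independent. Let $\hat\Delta_g$ be its plug-in estimate from the labeled sample.

**Proposition 2.1.** *For every law of $(X_g,Y)$, we have $P(\hat\Delta_g<\Delta_g/2)\le3\exp(-cn\Delta_g)$.*

GP-SIS thresholds $\hat\Delta_g/\log N_g$ at no more than half the smallest active population value. Hence, under the signal condition of [18] alone, it misses a given active group with probability at most $3\exp(-bn^{1-\tau})$ for some $b>0$.

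Excluding irrelevant groups is harder. Under independence, and given the covariates, $\hat\Delta_g$ has mean $(1-\|\mathbf p\|^2)(N'-1)/n$, where $N'$ is the number of occupied cells. This familiar bias (see [17]) can far exceed the signal, so we modify the index.

### 2.2. Screening procedure based on split-sample purity gain

Divide the labeled sample into fixed halves $A$ and $B$. Let $n_j^A,n_j^B$ be their counts in cell $j$, and put $k_j=\min(n_j^A,n_j^B)$. Write $\hat{\mathbf p}^A,\hat{\mathbf p}^B$ for the class frequencies in the two halves, and $\hat{\mathbf p}_j^A,\hat{\mathbf p}_j^B$ for those within cell $j$.

Let $K^*$ be the largest power of two not exceeding $\min(m/n,\sqrt{N_g})$. For $K\in\{1,2,4,\dots,K^*\}$, let $m_j$ be the count in cell $j$ among the first $(K-1)n$ unlabeled observations, and put

$$b_j=\frac1{\min(K,1+m_j)}.$$

Summing over the cells with $k_j\ge1$, define

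$$T_K=\sum_jb_jk_j\big\langle\hat{\mathbf p}_j^A-\hat{\mathbf p}^A,\ \hat{\mathbf p}_j^B-\hat{\mathbf p}^B\big\rangle,\qquad W_K=\sum_jb_j^2k_j\sum_r\hat p_r^B(\hat p_{jr}^A-\hat p_r^A)^2. \tag{2.2}$$

Thus $T_K$ is a weighted split-sample form of (2.1), and $W_K$ measures its variability. If $W_K=0$, then $T_K=0$. With $x^+=\max(x,0)$ and $0/0=0$, put

$$\Lambda_K=\frac{T_K^+}4\log\Big(1+\frac{T_K^+}{W_K}\Big),\qquad \hat\ell_g=\max_K\Big\{\Lambda_K-\log\frac{2K^*}K\Big\}. \tag{2.3}$$

The selected set is $\hat D_t=\{g:\hat\ell_g\ge t\}$. For complete data, $K^*=1$ and all the weights $b_j$ equal one.

**Proposition 2.2.** *If $X_g$ and $Y$ are independent, then $P(\hat\ell_g\ge t)\le e^{-t}$ for every $t>0$. This also holds conditionally on the $m$ observed values of $X_g$.*

For $0<a<1$, the threshold $t=\log(G/a)$ therefore excludes all such groups with probability at least $1-a$. No other tuning is needed.

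## 3. Group feature screening property

Let $D$ be the set of active groups and let $I=\{g:\Delta_g=0\}$. Groups belonging to neither set are allowed. We use the following conditions.

**Condition 1 (A1).** *$\sum_rp_r^2\le2/Q$, where $Q\ge1$.*

**Condition 2 (A2).** *$\Delta_g\ge\Delta$ for all $g\in D$, where $0<\Delta\le1$.*

**Condition 3 (A3).** *$N_g\le N$ for all $g\in D$.*

These conditions only name the parameters and impose no growth rates. The number $Q$ is an effective number of classes. Condition (A1) always holds with $Q=2$, and it holds with $Q$ of order $R$ under the balance condition of [18]. The signal condition of [18] implies (A2) with $\Delta$ of order $n^{-\tau}$. Define

$$H=\min\Big\{n\Delta,\frac{n^2\Delta^2}{N}\Big\},\qquad L=H\log\Big(1+Q\min\Big\{1,\frac{m^2\Delta^2}{N\min(N,m)}\Big\}\Big). \tag{3.1}$$

**Theorem 3.1** (Sure screening property). *There is a universal $c>0$ such that, for categorical groups satisfying (A1)–(A3) and every $t>0$, the following hold.*

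*(a) $E|\hat D_t\cap I|\le Ge^{-t}$.*

*(b) If $t\le cL$, then*
$$P(D\subseteq\hat D_t)\ge1-10|D|\exp\{-c\min(H,L,n/Q)\}.$$

*(c) If $t\le c\min(H,L)$, then*
$$P(D\subseteq\hat D_t)\ge1-10|D|\exp\{-c\min(H,L)\}.$$

Now let group $g$ have $s_g$ real-valued coordinates in addition to any categorical ones. A grid cuts each real coordinate into $J$ intervals and so makes the group categorical. Put $\Gamma_g=s_g(J-1)\log(m+1)$, and let $\tilde\ell_g$ be the maximum of $\hat\ell_g$ over all grids, minus $\Gamma_g$. At most $e^{\Gamma_g}$ grids need to be examined.

**Theorem 3.2** (Sure screening property for mixed covariates). *Assume (A1). Suppose that each $g\in D$ satisfies (A2) and (A3) for some nonrandom grid, such as that of its population quantiles. Let $I$ be the set of groups that are independent of $Y$ before slicing. Then Theorem 3.1 holds for $\{g:\tilde\ell_g\ge t\}$, with $t+\max_{g\in D}\Gamma_g$ in place of $t$ in the hypotheses of (b) and (c).*

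Unlike Theorem 3.2 of [18], this requires no assumption on densities. In the range considered there, $\Gamma_g\le N_g\log(n+1)=o(n^{1-\tau})$, so the added term does not change the rate.

For the lower bounds, let $Q,N\ge2$ be integers, and consider laws with $Q$ classes and $N$ cells per group. Let $\mathcal P_g$ consist of those that satisfy (A1) and $\Delta_g\ge\Delta$, and under which the other groups are jointly independent of $(X_g,Y)$. For these laws $D=\{g\}$. Let $\mathcal P_0$ consist of the laws under which $Y$ is uniform and independent of $X$.

**Theorem 3.3** (Minimax lower bounds). *There are universal $c,C>0$ such that, if $0<\Delta\le c\min(1,\sqrt{N/Q})$, every possibly randomized procedure $\hat D$ satisfies the following.*

*(a) For $1\le d<G$,*
$$\min_g\inf_{P\in\mathcal P_g}P(g\in\hat D,\ |\hat D|\le d)\le\frac{C(1+L)}{\log(G/d)}.$$

*(b) For every $g$,*
$$\sup_{P\in\mathcal P_g}P(g\notin\hat D)+\sup_{P\in\mathcal P_0}P(g\in\hat D)\ge\exp\{-C(1+\min(H,L))\}.$$

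The restriction on $\Delta$ loses only a constant factor. Indeed, let $r(j)$ be a most likely class in cell $j$. The function $r(\cdot)$ takes at most $N$ values, so (A1) gives

$$\Delta_g\le P\{Y=r(X_g)\}\le\min(1,\sqrt N\|\mathbf p\|)\le\min(1,\sqrt{2N/Q}).$$

Theorems 3.1(a,c) and 3.3(b) identify $\min(H,L)$ as the order of the best error exponent, once it exceeds a constant. Theorems 3.1(a,b) and 3.3(a) identify $L$ as the order of the largest admissible $\log G$, provided that $\min(H,L,n/Q)\ge C\log(2|D|)$. The lower bound applies even to procedures that may retain $\sqrt G$ groups.

**Corollary 3.1** (Ranking consistency and phase transition). *Let $Q\asymp n^\varepsilon$, $N\asymp n^\kappa$, $\Delta\asymp n^{-\tau}$, $m\asymp n^\nu$ and $\log G\asymp n^\alpha$, where $\varepsilon,\kappa,\tau\ge0$, $\nu\ge1$ and $\alpha>0$. Put*

$$\alpha^*=\min\{1-\tau,\ \ 2-2\tau-\kappa,\ \ 2+2\nu+\varepsilon-4\tau-2\kappa-\min(\kappa,\nu)\}. \tag{3.2}$$

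*(a) If $\alpha<\alpha^*$ and (A1)–(A3) hold, then almost surely, for all large $n$,*
$$\max_{g\in I}\hat\ell_g<2\log G\le\min_{g\in D}\hat\ell_g.$$

*(b) If $\alpha>\alpha^*$ and $\tau>\max\{0,(\varepsilon-\kappa)/2\}$, then for every procedure the infimum of $P(D\subseteq\hat D,\ |\hat D|\le\sqrt G)$ over $\bigcup_g\mathcal P_g$ tends to zero.*

## 4. Numerical illustration

Table 1 evaluates (1.1) and (3.2). The entries are computed from these formulas and are not simulations. Every row meets the condition on $\tau$ in Corollary 3.1(b).

**Table 1.** Limits on $\alpha$ when $\log G\asymp n^\alpha$.

| $\tau$ | $\varepsilon$ | $\kappa$ | $\nu$ | Bound (1.1) | $\alpha^*$ |
|---|---|---|---|---|---|
| 0.2 | 0.1 | 0.1 | 1 | 0.2 | 0.8 |
| 0.6 | 0 | 0.2 | 1 | not covered | 0.4 |
| 0.3 | 0 | 0.9 | 1 | not covered | 0.1 |
| 0.3 | 0.4 | 0.9 | 1 | not covered | 0.5 |
| 0.3 | 0 | 0.9 | 1.2 | not covered | 0.5 |
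| 0.1 | 0 | 1.5 | 1 | not covered | −0.4 |
| 0.1 | 0.4 | 1.5 | 1.3 | not covered | 0.3 |

When $N\le n\Delta$, as in the first two rows, $L=n\Delta\log(1+Q)$ and unlabeled observations do not affect the rate.

When $N>n\Delta$, the evidence may lie in a few pairs of observations that share both a rare cell and a class. Additional classes make accidental agreement less likely. Unlabeled observations identify the common cells, whose pairs can then be given less weight. Rows three to five show each effect separately. In the last two rows, they turn an impossible problem into one where any $\alpha<0.3$ is admissible, although each group has more cells than there are observations.

## 5. Conclusions

We have replaced the balance and growth conditions of [18] by finite-sample bounds that match minimax lower bounds up to universal constants, in the ranges stated in Section 3. One index attains these rates for complete and for partly labeled data, without knowledge of the signal or of the class distribution.

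Optimality refers to the class (A1)–(A3), which permits unbalanced cells; narrower classes may allow better rates. The false-inclusion bound concerns groups that are independent of the response. We have not determined sharp constants, or whether the term $n/Q$ in Theorem 3.1(b) is necessary. Missing covariates and covariate-dependent missingness are not treated.

## References

1. M. Aliakbarpour, A. Azizi, R. Stevens, Optimal prediction-augmented algorithms for testing independence of distributions, 2026, arXiv:2603.04635.
2. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities*, Oxford University Press, 2013.
3. E. Carlen, E. H. Lieb, M. Loss, An inequality of Hadamard type for permanents, 2005, arXiv:math/0508096.
4. H. Cui, R. Li, W. Zhong, Model-free feature screening for ultrahigh dimensional discriminant analysis, *J. Am. Stat. Assoc.*, **110** (2015), 630–641.
5. I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price, Optimal testing of discrete distributions with high probability, *Proc. STOC*, 2021, arXiv:2009.06540.
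6. I. Diakonikolas, D. M. Kane, A new approach for testing properties of discrete distributions, *Proc. FOCS*, 2016, arXiv:1601.05557.
7. S. Eberhard, Product mixing in the alternating group, *Discrete Anal.*, 2016, arXiv:1512.03517.
8. J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, *J. R. Stat. Soc. Ser. B*, **70** (2008), 849–911.
9. Z. Gao, Phase transitions in genome-wide association studies and categorical variable screenings, 2019, arXiv:1910.05701.
10. P. R. Gerber, Y. Han, Y. Polyanskiy, Minimax optimal testing by classification, 2023, arXiv:2306.11085.
11. H. He, G. Deng, Grouped feature screening for ultra-high dimensional data for the classification model, *J. Stat. Comput. Simul.*, **92** (2022), 972–997.
12. D. Huang, R. Li, H. Wang, Feature screening for ultrahigh dimensional categorical data with applications, *J. Bus. Econ. Stat.*, **32** (2014), 237–244.
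13. K. Joag-Dev, F. Proschan, Negative association of random variables with applications, *Ann. Stat.*, **11** (1983), 286–295.
14. G. Lee, S. Shekhar, I. Kim, A semi-supervised kernel two-sample test, 2026, arXiv:2605.01775.
15. L. Ni, F. Fang, Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification, *J. Nonparametr. Stat.*, **28** (2016), 515–530.
16. B. Polaczyk, Concentration bounds for sampling without replacement and Hoeffding statistics, 2023, arXiv:2301.03096.
17. S. Romano, N. X. Vinh, J. Bailey, K. Verspoor, A framework to adjust dependency measure estimates for chance, 2015, arXiv:1510.07786.
18. Z. Wang, G. Deng, H. Xu, Group feature screening based on Gini impurity for ultrahigh-dimensional multi-classification, *AIMS Math.*, **8** (2023), 4342–4362.
19. L. Xia, N. Tang, Feature screening via distance correlation for ultrahigh dimensional data with responses missing at random, *Stat. Sinica*, **33** (2023), 1169–1191.
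20. Q. Zhang, Categorical distance correlation under general encodings and its application to high-dimensional feature screening, 2026, arXiv:2601.13454.
21. Quantum and classical independence testing in Hellinger distance and mutual information, 2026, arXiv:2612.33670.

## Appendix

We use the inequalities of Hoeffding, Bernstein and McDiarmid [2], and the following two results.

*Negative association* [13]. Multinomial vectors are negatively associated. The property is preserved by changing all signs and by joining independent families. For a negatively associated family, $E\prod_iF_i\le\prod_iEF_i$ whenever the $F_i$ are nonnegative functions of disjoint sets of coordinates and are all nondecreasing or all nonincreasing.

*Permanent inequality* [3, Theorem 1.1]. If $\sigma$ is a uniform permutation of $\{1,\dots,k\}$ and $F_1,\dots,F_k\ge0$, then

$$E\prod_iF_i(\sigma(i))\le\prod_i\Big(\frac1k\sum_lF_i(l)^2\Big)^{1/2}.$$

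For a fixed group, "the covariates" means its $m$ observed values. Let $j(i)$ be the cell of observation $i$ and let $Z_i$ be the indicator vector of its class. Put

$$\delta_j=\mathbf p_j-\mathbf p,\quad\theta_j=\|\delta_j\|^2\le2,\quad\xi_j^A=\hat{\mathbf p}_j^A-\mathbf p_j,\quad\zeta^A=\hat{\mathbf p}^A-\mathbf p,$$

and define $\xi_j^B,\zeta^B$ in the same way.

**Lemma 1.** *Let $u\ge1$. A sum of at most $n$ independent centered random vectors of norm at most $\sqrt2$ has norm at most $4\sqrt{nu}$ with probability at least $1-e^{-u}$.*

*Proof of Lemma 1.* The expected norm is at most $\sqrt{2n}$. Changing one summand changes the norm by at most $2\sqrt2$. By McDiarmid's inequality, the norm exceeds its mean by $2\sqrt{nu}$ with probability at most $e^{-u}$. □

*Proof of Proposition 2.1.* Here hats denote frequencies in the whole labeled sample. Since $\|x\|^2\ge2\langle x,\delta_j\rangle-\theta_j$,

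$$\hat\Delta_g=\sum_j\hat w_j\|\hat{\mathbf p}_j-\mathbf p\|^2-\|\hat{\mathbf p}-\mathbf p\|^2\ge\frac1n\sum_iF_i-\|\hat{\mathbf p}-\mathbf p\|^2,$$

where $F_i=2\langle Z_i-\mathbf p,\delta_{j(i)}\rangle-\theta_{j(i)}$. The $F_i$ are i.i.d., with $EF_i=\Delta_g$, $|F_i|\le6$ and $EF_i^2\le18\Delta_g$. By Bernstein's inequality, their average is below $3\Delta_g/4$ with probability at most $e^{-cn\Delta_g}$.

If $n\Delta_g\ge64$, Lemma 1 gives $P(\|\hat{\mathbf p}-\mathbf p\|^2>\Delta_g/4)\le e^{-n\Delta_g/64}$, and the claim follows. Otherwise the claim is trivial for $c\le1/64$. □

*Proof of Proposition 2.2.* Fix $K$. Condition on the covariates, the labels in $A$, and $\hat{\mathbf p}^B$. Then $W_K$ is fixed, and we may assume it is positive. The labels in $B$ are a uniformly random arrangement of a fixed multiset.

For $i\in B$ and $j=j(i)$, put $f_i(r)=b_j(k_j/n_j^B)(\hat p_{jr}^A-\hat p_r^A)$, with $f_i=0$ if $k_j=0$. Then $|f_i|\le1$ and

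$$T_K=\sum_{i\in B}\Big\{f_i(Y_i)-\sum_r\hat p_r^Bf_i(r)\Big\},\qquad\sum_{i\in B}\sum_r\hat p_r^Bf_i(r)^2\le W_K.$$

For $s\ge0$ and $|f|\le1$, we have $e^{sf}\le1+sf+(e^s-1-s)f^2$. The permanent inequality and $\log(1+x)\le x$ therefore give

$$\log Ee^{sT_K/2}\le\tfrac12W_K(e^s-1-s).$$

For $x>0$, take $s=\log(1+x/W_K)$. Markov's inequality and $(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$ yield

$$P(T_K\ge x)\le\exp\Big\{-\frac x4\log\Big(1+\frac x{W_K}\Big)\Big\}.$$

Hence $P(\Lambda_K\ge t)\le e^{-t}$ for all $t>0$. A union bound finishes the proof, because $\sum_KK/(2K^*)\le1$. □

The next lemma bounds a quadratic form while keeping its dependence on the class probabilities.

**Lemma 2.** *Condition on the covariates. Let $a,u>0$, and let $a_{jr}\in[0,a]$ be fixed numbers, where $j$ ranges over the cells with $k_j\ge1$. With probability at least $1-e^{-u}$,*

$$\sum_jn_j^A\sum_ra_{jr}(\xi_{jr}^A)^2\le8\sum_{j,r}a_{jr}p_{jr}+8au.$$

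*Proof of Lemma 2.* Fix $j$, and write $k=n_j^A$ and $\xi=\xi_j^A$. We first show that

$$Ee^{\beta k\xi_r^2}\le1+4\beta p_{jr}\qquad(0\le\beta\le1/4). \tag{A.1}$$

For the $k$ observations in this cell, take independent copies $Z_i'$ and put $d_i=|Z_{ir}-Z_{ir}'|\in\{0,1\}$. Let $\bar d$ be their average. By Jensen's inequality, the left side of (A.1) is at most $E\exp\{(\beta/k)(\sum_i\epsilon_id_i)^2\}$, where the $\epsilon_i$ are independent random signs. Given the $d_i$, and with $\gamma$ standard normal, this expectation equals

$$E\prod_i\cosh\big(\gamma d_i\sqrt{2\beta/k}\big)\le Ee^{\beta\bar d\gamma^2}=(1-2\beta\bar d)^{-1/2}\le1+2\beta\bar d.$$

Since $E\bar d\le2p_{jr}$, (A.1) follows.

Now put $\beta_r=a_{jr}/(8a)$ and write $\xi_r^2=(\xi_r^+)^2+((-\xi_r)^+)^2$. Separate the two parts by the Cauchy–Schwarz inequality. Each part is monotone in a multinomial count, so negative association and (A.1) give

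$$E\exp\Big(k\sum_r\beta_r\xi_r^2\Big)\le\prod_rEe^{2\beta_rk\xi_r^2}\le\exp\Big(8\sum_r\beta_rp_{jr}\Big).$$

The cells are conditionally independent. Multiply over $j$ and apply Markov's inequality. □

In Lemmas 3 and 4, take $\Delta=\Delta_g>0$ and $N=N_g$. Put $\rho=\min(1,n\Delta/N)$, so that $H=n\Delta\rho\ge N\rho^2$. For a fixed $K$, define

$$S=\sum_jb_jk_j\theta_j,\qquad V=\sum_jb_j^2\mathbf 1\{k_j\ge1\},\qquad v_K=\min(N/K^2,n/K).$$

**Lemma 3.** *Let $c_0=1/2304$. If $K\le\min(m/n,1/\rho)$, then for all $u>0$,*

$$P(S<c_0H)\le e^{-c_0H/2},\qquad P(V>6v_K+u)\le e^{-u}.$$

*Proof of Lemma 3.* The family $(n_j^A,n_j^B,-m_j)_j$ is negatively associated. The $j$th summands of $S$ and $V$ are nondecreasing in the $j$th triple, and those of $V$ lie in $[0,1]$. Therefore

$$Ee^{-S/2}\le\prod_jEe^{-b_jk_j\theta_j/2},\qquad Ee^V\le e^{(e-1)EV}. \tag{A.2}$$

Put $\lambda_j=nw_j$ and ignore cells with $\lambda_j=0$. If $\lambda_j\ge4$, then

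$$Ee^{-k_j}\le2\exp\{-(1-e^{-1})\lambda_j/2\}\le e^{-\lambda_j/8}.$$

Since $b_j\ge1/K$ and $\theta_j/(2K)\le1$, Jensen's inequality bounds the $j$th factor in (A.2) by $\exp\{-\lambda_j\theta_j/(16K)\}$.

If $\lambda_j<4$, then $P(k_j\ge1)\ge(1-e^{-\lambda_j/2})^2\ge\lambda_j^2/36$. Also, $b_j$ is independent of $k_j$, and $Eb_j\ge1/(1+K\lambda_j)$ by Jensen's inequality. Using $1-e^{-x}\ge x/2$ on $[0,1]$, the $j$th factor is at most

$$1-\frac{\theta_j}4P(k_j\ge1)Eb_j\le\exp\Big\{-\frac{\lambda_j^2\theta_j}{144(1+K\lambda_j)}\Big\}.$$

In both cases the factor is at most $\exp\{-\lambda_j\theta_j\min(\lambda_j,1/K)/288\}$.

The cells with $\lambda_j<n\Delta/(4N)$ contribute at most $n\Delta/2$ to $\sum_j\lambda_j\theta_j=n\Delta$. All other cells have $\min(\lambda_j,1/K)\ge\rho/4$. Thus $Ee^{-S/2}\le e^{-c_0H}$, and Markov's inequality proves the first claim.

For the second claim, note that $P(k_j\ge1)\le\min(1,\lambda_j^2/4)$. If $K\ge2$, the binomial law of $m_j$ gives

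$$E\frac1{(1+m_j)^2}\le E\frac2{(1+m_j)(2+m_j)}\le\frac2{(K-1)^2\lambda_j^2}\le\frac8{K^2\lambda_j^2}.$$

Now $b_j^2\le\min\{1,K^{-2}+(1+m_j)^{-2}\}$. So the $j$th summand of $V$ has mean at most $\min(3/K^2,\lambda_j^2/4)$, and this also holds for $K=1$. Bounding the minimum by the geometric mean shows that it is at most $\lambda_j/K$. Hence $EV\le3v_K$, and the claim follows from (A.2) and Markov's inequality. □

**Lemma 4.** *Assume (A1), and let $1\le u\le n/Q$. For each fixed $K$, with probability at least $1-8e^{-u}$,*

$$T_K\ge S-C\Big(\sqrt{Su}+\sqrt{Vu/Q}+u\Big),\qquad W_K\le C\Big(\frac VQ+\sqrt{\frac{VS}Q}+\frac{S+u}{\sqrt Q}\Big).$$

*Proof of Lemma 4.* All sums over $j$ are restricted to $k_j\ge1$. Put $h_j=b_jk_j$. Then $h_j\le\min(n_j^A,n_j^B)$, $\sum_jh_j\le n$ and $\sum_jb_j^2\theta_j\le S$. Expanding (2.2) gives $T_K=S+U_1+U_2+U_3$, where

$$U_1=\sum_jh_j\langle\delta_j,\xi_j^A+\xi_j^B\rangle,\qquad U_2=\sum_jh_j\langle\xi_j^A,\xi_j^B\rangle,$$

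$$U_3=\langle\zeta^A,\zeta^B\rangle\sum_jh_j-\Big\langle\zeta^A,\sum_jh_j(\delta_j+\xi_j^B)\Big\rangle-\Big\langle\zeta^B,\sum_jh_j(\delta_j+\xi_j^A)\Big\rangle.$$

For $U_1$, condition on the covariates. An observation $i\in A$ in cell $j$ contributes $(h_j/n_j^A)\langle\delta_j,Z_i-\mathbf p_j\rangle$, which is centered and bounded by $(h_j/n_j^A)\sqrt{2\theta_j}$. The same holds in $B$, and the squares of all these bounds sum to at most $4S$. By Hoeffding's inequality, $U_1\ge-C\sqrt{Su}$ except with probability $e^{-u}$.

For $U_2$, condition also on the labels in $A$. It is then a sum of independent centered terms $(h_j/n_j^B)\langle\xi_j^A,Z_i-\mathbf p_j\rangle$, $i\in B$, each bounded by 2. Its variance is at most

$$\sum_jb_j^2n_j^A\sum_rp_{jr}(\xi_{jr}^A)^2.$$

Apply Lemma 2 with $a_{jr}=b_j^2p_{jr}$ and $a=1$, and use $\|\mathbf p_j\|^2\le4/Q+2\theta_j$. Except with probability $e^{-u}$, this variance is at most $C(V/Q+S+u)$. Bernstein's inequality then gives

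$$U_2\ge-C\{\sqrt{(V/Q+S)u}+u\},$$

except with total probability $2e^{-u}$.

For $U_3$, apply Lemma 1 four times, the last two conditionally on the covariates. Except with probability $4e^{-u}$,

$$\|\zeta^A\|,\ \|\zeta^B\|\le8\sqrt{u/n},\qquad\Big\|\sum_jh_j\xi_j^A\Big\|,\ \Big\|\sum_jh_j\xi_j^B\Big\|\le4\sqrt{nu}. \tag{A.3}$$

Since $\|\sum_jh_j\delta_j\|\le\sqrt{nS}$, it follows that $|U_3|\le C(\sqrt{Su}+u)$. This proves the bound on $T_K$.

For $W_K$, put $a=\|\hat{\mathbf p}^B\|\ge\max_r\hat p_r^B$. From $\hat{\mathbf p}_j^A-\hat{\mathbf p}^A=\delta_j+\xi_j^A-\zeta^A$ we obtain

$$W_K\le3aS+3an\|\zeta^A\|^2+3\sum_jb_j^2n_j^A\sum_r\hat p_r^B(\xi_{jr}^A)^2.$$

Given the covariates, the labels in $A$ and $B$ are independent. We may therefore condition on those in $B$ and apply Lemma 2 with $a_{jr}=b_j^2\hat p_r^B$. Except with probability $e^{-u}$, the last double sum is at most

$$8a\sum_jb_j^2\|\mathbf p_j\|+8au\le8a\big(V\sqrt{2/Q}+\sqrt{VS}+u\big).$$

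Finally, (A.3) and $u\le n/Q$ give $a\le C/\sqrt Q$ and $n\|\zeta^A\|^2\le64u$. This proves the bound on $W_K$. The exceptional probabilities add up to $8e^{-u}$. □

*Proof of Theorem 3.1.* Part (a) follows from Proposition 2.2.

For the other parts, put $v=(n/m)^2\min(N,m)$, and note that $v\le n$. Considering the cases $n\Delta\le N$ and $n\Delta>N$ separately shows that

$$L=H\log(1+y),\qquad y=\frac{QH}{\max(v,H)}\le Q. \tag{A.4}$$

For (b), fix $g\in D$. Both $H$ and $L$ are nondecreasing in $\Delta$ and nonincreasing in $N$, so we may take $\Delta=\Delta_g$ and $N=N_g$. Put $u=c_1\min(H,L,n/Q)$, where $c_1\le c_0/2$ is a small universal constant. It suffices to prove that $P(\hat\ell_g<cL)\le10e^{-u}$. We may assume $u\ge1$, so that $H,L\ge1/c_1$.

Let $K$ be the largest power of two not exceeding $\min(m/n,1/\rho)$. Either $\rho=1$ or $N\rho^2=H\ge1$. In both cases $1/\rho\le\sqrt N$, so $K\le K^*$. Moreover, $1/K\le2\max(n/m,\rho)$, which gives $v_K\le4\max(v,H)$.

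By Lemmas 3 and 4, outside an event of probability at most $10e^{-u}$, the bounds of Lemma 4 hold together with

$$S\ge c_0H,\qquad\frac VQ\le\frac{25\max(v,H)}Q=\frac{25H}y.$$

We have $u\le c_1H$ and $u\le c_1L\le c_1Hy$. The error terms in the bound on $T_K$ therefore total at most $C\sqrt{c_1}\,S$, and $T_K\ge S/2$ if $c_1$ is small. Since $y\le Q$, we also have $W_K\le CS(y^{-1}+y^{-1/2})$. Thus $T_K/W_K\ge c\min(y,\sqrt y)$.

Now $\log(1+cz)\ge c\log(1+z)$ for $c\le1$, and $\log(1+\sqrt y)\ge\frac12\log(1+y)$. It follows that

$$\Lambda_K\ge c_2H\log(1+y)=c_2L,$$

where $c_2$ does not depend on the small constant $c_1$.

It remains to bound the penalty in (2.3). It equals $\log2$ if $K=K^*$. If $K<K^*$, then $2K\le m/n$, and the maximality of $K$ forces $2K>1/\rho$. Hence $\rho>n/m$ and $H\ge N\rho^2\ge v$. It follows that $y=Q$, $L\ge H\log2$, and

$$2K^*/K\le4\rho\sqrt N\le4\sqrt H\le6\sqrt L.$$

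In either case the penalty is at most $\log(6\sqrt L)$. Because $L\ge1/c_1$, this is at most $c_2L/2$ for small $c_1$. So $\hat\ell_g\ge c_2L/2$, and a union bound over $D$ proves (b).

For (c), return to the original $\Delta$ and $N$, and put $Q'=\min(Q,n/H)\ge1$. Condition (A1) holds with $Q'$, and $n/Q'\ge H$. Let $L'$ be the corresponding value of $L$. Since $\max(v,H)\le n$, (A.4) gives $L'\ge\min(L,H\log2)$. Part (b), applied with $Q'$, proves (c) after decreasing $c$. □

*Proof of Theorem 3.2.* Each cut point has at most $m+1$ positions relative to the observed values of its coordinate. Given the unsliced covariates, the grids therefore produce at most $e^{\Gamma_g}$ assignments of observations to cells.

If $g\in I$, the labels remain i.i.d. under this conditioning, so the proof of Proposition 2.2 applies to each assignment. A union bound gives $P(\tilde\ell_g\ge t)\le e^{-t}$.

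If $g\in D$, then $\tilde\ell_g+\Gamma_g$ is at least the index $\hat\ell_g$ of the nonrandom grid in the hypothesis. Theorem 3.1 applies to that index. □

We turn to the lower bounds. Let $\mathbf u$ be the uniform law on $Q$ classes, let $\mathbf e_r$ be the point mass at class $r$, and put $N_0=N-1\ge N/2$. Call a cell pure if it contains only one class.

Suppose that the pure cells have total probability $s\le1/2$ and that all other cells have class law $\mathbf u$. Then $\|\mathbf p-\mathbf u\|^2\le s^2(1-1/Q)$, and

$$\Delta_g=s(1-1/Q)-\|\mathbf p-\mathbf u\|^2\ge s/4,\qquad\|\mathbf p\|^2=1/Q+\|\mathbf p-\mathbf u\|^2. \tag{A.5}$$

Put $\eta=48\Delta$ and $\pi=\min(1,m/N_0)$. Choose the constant in Theorem 3.3 so that $\eta\le1$ and $4\eta^2\le N_0/Q$. We construct a random measure on cells and classes. Cell 0 has mass 1 and class law $\mathbf u$. Each of the other $N_0$ cells is, independently,

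- a *signal* cell of mass $\eta/N_0$, with probability $1/2$;
- a *decoy* cell of mass $1/m$ and class law $\mathbf u$, with probability $\pi/2$;
- empty, with the remaining probability.

Under the null prior, the signal cells have class law $\mathbf u$. Under the alternative prior, they are pure, with independent uniform classes $r_j$.

Let $M\ge1$ be the total mass. From the normalized measure, draw a Poisson$(nM)$ number of labeled observations and, independently, a Poisson$((m-n)M)$ number of unlabeled ones. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of these data, averaged over the null and alternative priors.

**Lemma 5.** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le CL$.*

*Proof of Lemma 5.* For each cell, record its labeled count $a$, its unlabeled count $a'$ and its list of labels. These records are independent across cells under both laws. Given the records, the order of the observations has the same law under both. The divergence is therefore a sum over cells, to which cell 0 contributes nothing.

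In any other cell, $(a,a')$ has the same law under $\mathbb Q_0$ and $\mathbb Q_1$. Put $\lambda=n\eta/N_0$ and $\mu=m\eta/N_0$. The likelihood ratio of $(a,a')$ for a signal cell against a decoy cell is $e^{1-\mu}\mu^{a+a'}$. Hence the conditional probability $\omega$ of a signal cell, given $(a,a')$, satisfies

$$\omega\le\min(1,e\mu^{a+a'}/\pi). \tag{A.6}$$

Given the counts, the labels have the uniform law $U_a$ under $\mathbb Q_0$. Under $\mathbb Q_1$ they have law $\omega P_a+(1-\omega)U_a$, where $P_a$ is uniform on the constant lists. The two laws agree for $a\le1$. For $a\ge2$, let $f$ be their likelihood ratio. Since $E_{U_a}\log f\le0$, their divergence is at most

$$\omega E_{P_a}\log f\le\omega\log(1+\omega Q^{a-1}).$$

Averaging over the counts and using Bayes' formula, the contribution of the cell is at most

$$E\big[\mathbf 1\{a\ge2\}\log(1+\omega Q^{a-1})\ \big|\ \text{signal}\big], \tag{A.7}$$

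where now $a$ is Poisson with mean $\lambda$.

We bound (A.7) in two ways. First, $\omega\le1$ shows that it is at most

$$E(a-1)^+\log(1+Q)\le\min(\lambda,\lambda^2)\log(1+Q).$$

Second, suppose that $\mu^2\le\pi$, so that $\lambda\le\mu\le1$. Put $z=eQ\mu^2/\pi$. Then $\lambda\mu Q\le z$, and for $a\ge2$, (A.6) gives

$$\omega Q^{a-1}\le z(\mu Q)^{a-2}\le z^{a-1}/\lambda^{a-2}.$$

By concavity of the logarithm,

$$\lambda^{a-2}\log(1+z^{a-1}/\lambda^{a-2})\le\log(1+z^{a-1})\le(a-1)\log(1+z).$$

Since $\sum_{a\ge2}(a-1)/a!=1$, (A.7) is at most $\lambda^2\log(1+z)$ in this case. The two bounds together give

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le N_0\min(\lambda,\lambda^2)\log\big(1+eQ\min(1,\mu^2/\pi)\big).$$

Here $N_0\min(\lambda,\lambda^2)\le CH$ and $\mu^2/\pi=m^2\eta^2/\{N_0\min(N_0,m)\}$. The claim follows from $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. □

*Proof of Theorem 3.3.* Under the alternative prior, consider the event that at least $N_0/2$ cells are signal cells, the decoy cells have total mass at most 4, and

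$$\Big\|\sum_{j\text{ signal}}(\mathbf e_{r_j}-\mathbf u)\Big\|^2\le4N_0.$$

The first requirement holds with probability at least $1/2$. Each of the other two fails with probability at most $1/8$, by Markov's inequality. The event thus has probability at least $1/4$.

On this event $M\le6$, the pure cells have total probability in $[\eta/12,1/2]$, and $\|\mathbf p-\mathbf u\|^2\le4\eta^2/N_0\le1/Q$. By (A.5), the normalized measure satisfies (A1) and has gain at least $\Delta$.

Let $\mathbb E_0$ denote expectation for the original sample sizes when $Y$ is uniform, the variables $Y,X_1,\dots,X_G$ are independent, and the cell probabilities of the groups are drawn independently from the null prior. This is a mixture over $\mathcal P_0$. We claim that, for every $g$ and every statistic $\phi$ with values in $[0,1]$,

$$\frac1{16}\Big(\inf_{P\in\mathcal P_g}E_P\phi\Big)\log\frac1{\mathbb E_0\phi}\le CL+\log2. \tag{A.8}$$

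To see this, define a test $\psi$ on the Poisson data. If there are fewer than $n$ labeled or fewer than $m-n$ unlabeled observations, set $\psi=0$. Otherwise, use the first $n$ and the first $m-n$ of them as the data on $(X_g,Y)$, generate the other groups independently as under $\mathbb E_0$, and set $\psi=\phi$.

Then $E_{\mathbb Q_0}\psi\le\mathbb E_0\phi$. A Poisson variable with integer mean is at least its mean with probability at least $1/2$. As $M\ge1$, there are enough observations with probability at least $1/4$, whatever measure was drawn. Together with the event above, this gives

$$E_{\mathbb Q_1}\psi\ge\frac1{16}\inf_{P\in\mathcal P_g}E_P\phi.$$

The divergence of a Bernoulli$(x)$ law from a Bernoulli$(x')$ law is at least $x\log(1/x')-\log2$. The data processing inequality and Lemma 5 now prove (A.8).

For (a), put $\phi_g=\mathbf 1\{g\in\hat D,\ |\hat D|\le d\}$. Since $\sum_g\phi_g\le d$, some $g$ has $\mathbb E_0\phi_g\le d/G$. Apply (A.8) to this $\phi_g$.

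For (b), let $\mathcal R$ be the sum of the two worst-case error probabilities, and put $\phi=\mathbf 1\{g\in\hat D\}$. If $\mathcal R\le1/2$, then (A.8) gives $\mathcal R\ge\mathbb E_0\phi\ge e^{-C(1+L)}$. It remains to prove that $\mathcal R\ge e^{-C(1+H)}$.

We use a second construction, with the original sample sizes. Put $s=4\Delta$. Give cell 0 probability $1-s$ and class law $\mathbf u$, and give each other cell probability $s/N_0$. Under the null law, all cells have class law $\mathbf u$. Under the alternative, cells $1,\dots,N_0$ are pure, with independent uniform classes $r_j$. In both cases the other groups are uniform and independent of everything else.

Let $\mathcal A$ be the event $\|\sum_j(\mathbf e_{r_j}-\mathbf u)\|^2\le2N_0$. It has probability at least $1/2$. On $\mathcal A$, the alternative law lies in $\mathcal P_g$, by (A.5).

Let $\mathcal B$ be the event that none of the cells $1,\dots,N_0$ contains two labeled observations. The law of the covariates does not depend on the $r_j$, so $\mathcal A$ and $\mathcal B$ are independent. Given covariates in $\mathcal B$, averaging over the $r_j$ makes the labels independent and uniform. The alternative mixture and the null law therefore agree on $\mathcal B$. With probabilities taken under the alternative mixture,

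$$\mathcal R\ge P(\phi=0,\mathcal A)+P(\phi=1,\mathcal B)\ge P(\mathcal A\cap\mathcal B)\ge\tfrac12P(\mathcal B).$$

If $ns>N_0/4$, then $P(\mathcal B)\ge(1-s)^n\ge e^{-2ns}\ge e^{-CH}$.

If $ns\le N_0/4$, the number $a$ of labeled observations outside cell 0 is at most $2ns\le N_0/2$ with probability at least $1/2$. Given such an $a$, they occupy distinct cells with probability

$$\prod_{i<a}(1-i/N_0)\ge e^{-a^2/N_0}\ge e^{-4n^2s^2/N_0}\ge e^{-CH}.$$

In both cases $\mathcal R\ge\frac14e^{-CH}$, which completes the proof. □

*Proof of Corollary 3.1.* With $y$ as in (A.4),

$$(\log2)H\min(1,y)\le\min(H,L)\le L\le CH\min(1,y)\log(1+Q).$$

Since $Q\ge1$, and since $y<1$ is possible only when $n\Delta<N$,

$$H\min(1,y)=\min\Big\{n\Delta,\ \frac{n^2\Delta^2}N,\ \frac{Qn^2m^2\Delta^4}{N^2\min(N,m)}\Big\}\asymp n^{\alpha^*}.$$

For (a), apply Theorem 3.1(a,c) with $t=2\log G$. For large $n$, the stated ordering fails with probability at most $G^{-1}+10G\exp(-bn^{\alpha^*})$, for some $b>0$. This is summable in $n$, so the Borel–Cantelli lemma applies.

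For (b), the condition on $\tau$ ensures that Theorem 3.3 applies for large $n$. With $d=\sqrt G$, its bound is $O\{(1+n^{\alpha^*}\log n)/n^\alpha\}$, which tends to zero. □
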